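\documentclass[pagesize]{scrartcl}
\usepackage{enumerate}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{An Optimal Transport Solution of the Sum Problem for Two Independent Diffusions with Non-Increasing Reward Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the undiscounted problem of stopping the sum of two payoffs, driven by independent one-dimensional diffusions, at one common time. Each diffusion has smooth coefficients, a reflecting or entrance left endpoint and a natural right endpoint. The reward rates are non-increasing functions of the state, and the cost rate exceeds the sum of the long-run reward rates. We show how the solution is assembled from the solutions of the two individual problems. As a function of starting point and cost rate, each individual value function is the survival function of an explicit measure in the plane. Up to two explicit terms, the value function of the sum problem is the survival function of the unique stable matching, or optimal partial transport, between these measures. The result applies to the sum versions of the Wiener disorder problem and of the symmetric sequential testing problem for all parameters, and to the house-selling problem with Brownian offers.
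\end{abstract}

\section{Introduction}
For a one-dimensional diffusion with infinite time horizon, optimal stopping is well understood: scale and speed reduce the problem to elementary calculus, see \cite{DK}. No comparable description is available for a pair of diffusions, even if they are independent. The stopping boundary is then a curve. The usual results characterize it by a nonlinear integral equation involving the Green kernel of the joint process, see \cite{CS}, \cite{CCMS} and \cite{DF}, or describe its qualitative properties, see \cite{EW}.

The simplest way to couple two stopping problems is to add the payoffs and to require one stopping time for both. \cite{CI} point out that the individual solutions do not appear to lead to the solution of this \emph{sum problem} in general. They solve it when the drifts in the Doob--Meyer decompositions have non-increasing paths, so that the myopic rule is optimal. A drift which depends on a non-degenerate diffusion does not have such paths. The natural guess of joining the individual thresholds by a hyperplane, made by \cite{HO} for an investment problem, was disproved there, see \cite{NR}.

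The aim of this paper is to give the exact rule by which two individual solutions combine. We consider two independent diffusions, each with a reflecting or entrance left endpoint and a natural right endpoint. We ask that the drifts of the payoffs be non-increasing in the \emph{state}, instead of in time, and that the cost rate $c$ exceed the sum of the long-run reward rates. Let $v_i(x;\lambda)$ be the gain from optimal waiting in the $i$-th individual problem with starting point $x$ and cost rate $\lambda$. This function is the joint survival function of an explicit measure, which we regard as a population of agents of type $(x,\lambda)$. Let an agent $(x,\alpha)$ of the first population and an agent $(y,\beta)$ of the second earn
\[
m_1(x)\,m_2(y)\,(\alpha+\beta-c)
\]
if they form a pair, where $m_i(x)$ is the speed measure to the left of $x$. Single agents earn nothing. We first set aside the agents whose rates lie above two explicit levels; they contribute two one-dimensional terms. Theorem \ref{thm:main} states that the remaining market has exactly one stable matching, and that the rest of the value of the sum problem at $(x,y)$ is
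\[
\text{the mass of matched pairs whose states exceed $x$ and $y$, respectively.}
\]
In suitable coordinates the matching is a Brenier map in the plane.

The data of the matching problem are one-dimensional integrals, each involving only one of the processes. No transition density, Green kernel or trial boundary enters. The matching will in general not have a closed form. Discounting, jumps, natural left endpoints and more than two summands are not covered.

Stable matchings with transferable gains go back to \cite{SS}, and for a continuum of agents to \cite{GOZ}. For quadratic transport and its partial version we refer to \cite{Br}, \cite{Mc} and \cite{CM}. Two ideas in the proof are borrowed. Our potentials are partial Legendre transforms, a classical device for the Monge--Amp\`ere equation in the plane, see \cite{DS}; in the same spirit, \cite{SZ} rewrite planar transport as an elliptic equation for a joint distribution function. The uniqueness and comparison arguments adapt a counting argument of \cite{DG}. We are not aware of an earlier link between these subjects and the sum problem.

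Section \ref{sec:one} reviews the individual problems in the form we need. Section \ref{sec:sum} contains the main theorem, its proof and three consequences. In Section \ref{sec:ex} we treat the house-selling, sequential testing and Wiener disorder problems, and an example in which the matching is elementary.

\section{The Individual Stopping Problems}\label{sec:one}
\subsection{Diffusions and payoffs}
Let $Z$ be a diffusion on $[0,r)$, $0<r\le\infty$, whose generator on $(0,r)$ is
\[
\cL=\frac{\sigma^2}{2}\frac{d^2}{dx^2}+b\frac{d}{dx}=\frac{d}{dm}\frac{d}{ds},
\qquad s'=\exp\Big(-\int\frac{2b}{\sigma^2}\Big),\qquad m(x)=\int_0^x\frac{2}{\sigma^2s'},
\]
with $b$ and $\sigma>0$ smooth on $(0,r)$. We assume:
\begin{equation}\label{A1}\tag{A1}
m(x)\text{ and }e(x):=\int_0^xm\,ds\text{ are finite for }x<r,\text{ and $r$ is a natural boundary.}
\end{equation}
Thus $0$ is an entrance boundary if $s(0+)=-\infty$. Otherwise it is regular, and we take it to be instantaneously reflecting. In the reflecting case, $\ell$ denotes the local time at $0$, normalized so that $s(Z)-\ell$ is a local martingale; it satisfies $E_x\ell_1\le E_0\ell_1<\infty$.

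We use the following standard facts, see \cite{BS}, Chapter II. The process is Feller. It is symmetric with respect to $dm$, also when killed on leaving an interval. If $\rho_z$ is the hitting time of $z$, then $E_x\rho_z=e(z)-e(x)$ for $x\le z$. Since $r$ is natural, $e(r-)=\infty$ and
\begin{equation}\label{eq:natural}
P_x(\rho_z\le t)\to0\quad\text{as }x\uparrow r,\text{ for all }z\in(0,r),\ t>0 .
\end{equation}

The payoff has a Doob--Meyer decomposition $X_t=X_0+M_t+A_t$ with a zero mean martingale $M$ and
\[
A_t=k\,\ell_t+\int_0^tf(Z_u)\,du ,
\]
where $k\ge0$, and $k=0$ in the entrance case. We assume:
\begin{equation}\label{A2}\tag{A2}
f:[0,r)\to\R\text{ is non-increasing, and }E_x\int_0^t|f(Z_u)|\,du<\infty\text{ for all }x,t.
\end{equation}
All suprema below are over bounded stopping times, so only $A$ matters. For $0<x<r$ put
\begin{equation}\label{eq:index}
I(x)=\frac{1}{m(x)}\Big(k+\int_0^xf\,dm\Big),\qquad g(x)=\int_0^xI\,de .
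\end{equation}
By the It\^o--Tanaka formula,
\begin{equation}\label{eq:ito}
g(Z_t)-A_t\quad\text{and}\quad e(Z_t)-t\quad\text{are local martingales.}
\end{equation}
This holds for every locally bounded measurable $f$. Under \eqref{A2}, the function $I$ is continuous and non-increasing, and $f\le I$. We call $I(r-)\in[-\infty,\infty)$ the long-run reward rate.

\subsection{The solution for all cost rates}
For $\lambda\in\R$ let $v(x;\lambda)=\sup_\tau E_x(A_\tau-\lambda\tau)$, and put $v(x;\infty)=0$. The function $I$ plays the role of a Gittins index, cf.\ \cite{Ka}. The following formula belongs to the classical theory, and we include its short proof.

\begin{proposition}\label{prop:one}
Under \eqref{A1} and \eqref{A2},
\[
v(x;\lambda)=\int_x^r(I-\lambda)^+\,de .
\]
The same holds if the stopping times may also use an independent process.
\end{proposition}
\begin{proof}
Denote the integral by $w(x)$. For $z\in(x,r)$, \eqref{eq:ito} shows that the expected gain from $\rho_z\wedge t$ tends to $\int_x^z(I-\lambda)\,de$ as $t\to\infty$. Since $I$ is non-increasing, the supremum over $z$ gives $v\ge w$.

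Now let $w$ be finite. Up to a constant, $g-\lambda e+w$ equals $-\int_0^x(\lambda-I)^+de$. This function is of the form \eqref{eq:index}, with $k$ replaced by $0$ and $f$ by $(f-\lambda)1_{\{I<\lambda\}}\le0$. Hence $w(Z_t)+A_t-\lambda t$ is a local supermartingale, also in the enlarged filtration. On bounded time intervals it has an integrable lower bound. As $w\ge0$, optional sampling gives $v\le w$.
\end{proof}

In particular, $v(0;\lambda)$ is finite for $\lambda>I(r-)$ and infinite for $\lambda<I(r-)$. We shall read the proposition as follows: $v(x;\lambda)$ is the mass of $(x,r)\times(\lambda,\infty)$ under the measure
\begin{equation}\label{eq:pop}
1_{\{\alpha<I(\xi)\}}\,de(\xi)\,d\alpha .
\end{equation}

\section{The Sum Problem as a Matching Problem}\label{sec:sum}
\subsection{The main result}
Let $Z^1,Z^2$ be independent diffusions with payoffs as in Section \ref{sec:one}. All associated objects carry an index $i=1,2$, and we write $Z=(Z^1,Z^2)$. For a cost rate $c\in\R$, the sum problem is
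\[
U(x,y)=\sup_\tau E_{x,y}N_\tau,\qquad N_t=A^1_t+A^2_t-ct .
\]
We assume
\begin{equation}\label{A3}\tag{A3}
c>I_1(r_1-)+I_2(r_2-).
\end{equation}
This means that the cost can be divided, with something to spare, so that both individual values are finite.

Whatever the second process does, it earns at least at rate $f_2(r_2-)$. So the first process never has to bear a cost rate above $c-f_2(r_2-)$, and vice versa. We therefore put
\[
c_1=c-f_2(r_2-),\qquad c_2=c-f_1(r_1-),\qquad u_i=v_i(\,\cdot\,;c_i),\qquad \bar I_i=\min\{I_i,c_i\},
\]
where $c_i=\infty$ is allowed. The \emph{populations} are the measures \eqref{eq:pop}, cut off at these rates:
\[
\mu_i(dx,d\lambda)=de_i(x)\,d\lambda\quad\text{on}\quad D_i=\{(x,\lambda):0<x<r_i,\ \lambda<\bar I_i(x)\}.
\]
The \emph{gain} of a pair $((x,\alpha),(y,\beta))\in D_1\times D_2$ is
\[
G=m_1(x)\,m_2(y)\,(\alpha+\beta-c).
\]
A \emph{matching} is a measure $\Gamma$ on $D_1\times D_2$ whose marginals satisfy $\Gamma_i\le\mu_i$. It is \emph{stable} if there are Borel functions $\Phi_i:D_i\to[0,\infty]$, called potentials, such that
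\begin{enumerate}[(S1)]
\item $\Phi_1(x,\alpha)+\Phi_2(y,\beta)\ge G$ on $D_1\times D_2$,
\item equality holds $\Gamma$-a.e.,
\item $\Gamma_i=\mu_i$ on $\{\Phi_i>0\}$ for $i=1,2$.
\end{enumerate}
So the partners share their gain, single agents receive nothing, and no two agents can improve by forming a new pair. Finally, let
\[
W_\Gamma(x,y)=\Gamma\big\{((\xi,\alpha),(\eta,\beta)):\xi>x,\ \eta>y\big\}.
\]

\begin{theorem}\label{thm:main}
Assume \eqref{A1} and \eqref{A2} for both processes, and \eqref{A3}. Then:
\begin{enumerate}[(i)]
\item There is exactly one stable matching $\Gamma^*$. It has finite mass.
\item For all $(x,y)\in[0,r_1)\times[0,r_2)$,
\begin{equation}\label{eq:main}
U(x,y)=u_1(x)+u_2(y)+W_{\Gamma^*}(x,y).
\end{equation}
The first entrance time $\tau^*$ of $Z$ into the set where the right-hand side vanishes is integrable and optimal, i.e.\ $E_{x,y}N_{\tau^*}=U(x,y)$.
\item Every matching satisfies $\int G^+d\Gamma\le\int G\,d\Gamma^*$. If the right-hand side is finite, then $\Gamma^*$ is the unique maximizer of the total gain.
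\item There is a convex function $\phi:\R^2\to(-\infty,\infty]$ such that, for $\Gamma^*$-a.e.\ pair,
\[
m_2(y)\,(\beta,1)=\nabla\phi\big(m_1(x)\,(1,\alpha-c)\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:defect}
Stopping the summands separately gives $U(0,0)\le v_1(0;\lambda)+v_2(0;c-\lambda)$. The theorem identifies the loss in this inequality. For real $\lambda\in[c-c_2,c_1]$, call an agent strong if $\alpha>\lambda$, resp.\ $\beta>c-\lambda$. The upper bound is $u_1(0)+u_2(0)$ plus the mass of the strong agents. Almost every matched pair contains a strong agent, because $G\ge0$ on matched pairs. So the loss is the mass of the pairs with two strong agents plus the mass of the strong agents who stay single.
\end{remark}

The proof takes the next four subsections. Throughout, we fix $\lambda_i^\circ>I_i(r_i-)$ with $\varepsilon:=c-\lambda_1^\circ-\lambda_2^\circ>0$ and put $B=v_1(0;\lambda_1^\circ)+v_2(0;\lambda_2^\circ)<\infty$. Note that $c_i>\lambda_i^\circ$. By Proposition \ref{prop:one},
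\begin{equation}\label{eq:B}
E_{x,y}N_\tau\le B-\varepsilon E_{x,y}\tau\quad\text{for all bounded }\tau,
\end{equation}
so $0\le U\le B$. Let $C=\{U>0\}$ and $\tau^*=\inf\{t:Z_t\notin C\}$.

\subsection{The shape of the value function}
A function $H$ is supermodular if $H(x,y)+H(x',y')\ge H(x',y)+H(x,y')$ whenever $x\le x'$ and $y\le y'$.

\begin{lemma}\label{lem:shape}
\begin{enumerate}[(i)]
\item $U$ is lower semicontinuous, non-increasing in each variable, and supermodular.
\item For all $z$ and all bounded stopping times $\rho$,
\begin{equation}\label{eq:dpp}
U(z)\ge E_z\big(N_\rho+U(Z_\rho)\big),\quad\text{with equality if }\rho\le\tau^*.
\end{equation}
Moreover, $E_z\tau^*\le B/\varepsilon$ and $E_zN_{\tau^*}=U(z)$.
\item $U(r_1-,y)=u_2(y)$ and $U(x,r_2-)=u_1(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Start two copies of $Z^i$ at $x<x'$, and let them move independently until they meet and together afterwards. They stay ordered, and the upper copy collects no local time before they meet. Hence $x\mapsto E_xA^i_\Delta$ is non-increasing for each $\Delta>0$. It is also right-continuous, and therefore lower semicontinuous. Indeed, $\rho_{x'}\downarrow0$ $P_x$-a.s.\ as $x'\downarrow x$, and dominated convergence applies to
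\[
P_x(\rho_{x'}\le1)\,E_{x'}A^i_\Delta=E_x\big(A^i_{\rho_{x'}+\Delta}-A^i_{\rho_{x'}};\,\rho_{x'}\le1\big).
\]

Let $\mathcal C$ be the class of functions with the three properties in (i). The function $h_\Delta(z)=E_zN_\Delta$ is a sum of functions of one variable and so lies in $\mathcal C$. The transition operator $P_\Delta$ of $Z$ preserves the bounded members of $\mathcal C$, by the Feller property and the coupling above, used independently in the two coordinates. Further, $H\in\mathcal C$ implies $H^+\in\mathcal C$: if $a_1\ge a_2,a_3\ge a_4$ and $a_1+a_4\ge a_2+a_3$, then $a_1^++a_4^+\ge a_2^++a_3^+$.

Thus the values for stopping on the grid $\{0,\Delta,\dots,n\Delta\}$, given by
\[
U^\Delta_0=0,\qquad U^\Delta_{n+1}=(h_\Delta+P_\Delta U_n^\Delta)^+,
\]
lie in $\mathcal C$. Since $N$ is continuous and $E_z\sup_{u\le t}|N_u|<\infty$, they increase to $U$ along $\Delta=2^{-j}$, $n=j2^j$. Hence $U\in\mathcal C$.

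(ii) The value $U_T$ for a horizon $T>0$ is the supremum of the $U_n^\Delta$ with $n\Delta<T$. So it is lower semicontinuous in $(T,z)$, and $U_T\uparrow U$. By the finite horizon theory, see \cite{PS}, Section 2, the time $\tau_T=\inf\{t:U_{T-t}(Z_t)=0\}$ is optimal, and for $\rho\le T$
\[
E_z\big(N_\rho+U_{T-\rho}(Z_\rho)\big)\le U_T(z)=E_z\big(N_{\rho\wedge\tau_T}+U_{T-\rho}(Z_\rho)1_{\{\rho<\tau_T\}}\big).
\]
The times $\tau_T$ increase to some $\tau_\infty\le\tau^*$, and $E_z\tau_\infty\le B/\varepsilon$ by \eqref{eq:B}. For fixed $t$ we have $U_t(Z_{\tau_T})=0$ for all large $T$, hence $U_t(Z_{\tau_\infty})=0$ by lower semicontinuity. So $\tau_\infty=\tau^*$, and $T\to\infty$ gives \eqref{eq:dpp}.

Now take $\rho=\tau^*\wedge t$ and let $t\to\infty$. The term $E_zU(Z_\rho)$ tends to $0$. The positive variation of $N$ on $[0,\tau^*]$ is integrable, because $f_i\le f_i(0)$ and $E_z\ell^i_{\tau^*}\le(E_z\tau^*+1)E_0\ell^i_1$. Monotone convergence for the two variations gives $E_zN_{\tau^*}=U(z)$.

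(iii) From $f_1\ge f_1(r_1-)$ we get $U(x,y)\ge u_2(y)$. For the converse, let $0<a<x$, and let $\rho_a$ be the hitting time of $a$ by $Z^1$. Until that time, $A^1$ grows at most at rate $f_1(a)$. So \eqref{eq:dpp} with $\rho=\tau^*\wedge\rho_a\wedge t$ yields
\[
U(x,y)\le v_2(y;c-f_1(a))+B\,P_x(\rho_a\le t)+\frac{B^2}{\varepsilon t}.
\]
Let $x\uparrow r_1$, using \eqref{eq:natural}, then $t\to\infty$, and then $a\uparrow r_1$. The first term tends to $u_2(y)$ by dominated convergence in Proposition \ref{prop:one}. The second claim is symmetric.
\end{proof}

\subsection{The flux through a rectangle}
Write $O=(0,r_1)\times(0,r_2)$, $\cL=\cL_1+\cL_2$ and $dm=dm_1\,dm_2$. Let
\[
V(x,y)=U(x,y)+g_1(x)+g_2(y).
\]
We shall use the following consequence of symmetry. Let $Q$ be a relatively open rectangle with compact closure in the state space, and let $\rho_Q$ be its exit time. Let $\varphi\ge0$ have compact support in $Q$, and be either in $C_c^\infty(O)$ or a product $\varphi_1(x)\varphi_2(y)$ of smooth functions which are constant near $0$. Then, for bounded Borel $H$ on $\bar Q$,
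\begin{equation}\label{eq:dual}
H(z)\ge E_zH(Z_{t\wedge\rho_Q})\text{ for all }z\in Q,\ t>0\quad\implies\quad\int H\,\cL\varphi\,dm\le0 .
\end{equation}
Indeed, as $\int\cL\varphi\,dm=0$, we may assume $H\ge0$. The killed semigroup then satisfies $P_t^QH\le H$, so
\[
\int_0^t\int H\,P_u^Q\cL\varphi\,dm\,du=\int H\,(P_t^Q\varphi-\varphi)\,dm=\int\varphi\,(P_t^QH-H)\,dm\le0 .
\]
Divide by $t$ and let $t\downarrow0$.

By \eqref{eq:ito} and \eqref{eq:dpp}, the hypothesis of \eqref{eq:dual} always holds for $H=V-ce_1$. It holds for $-H$ as well if $\bar Q\subseteq C$.

\begin{lemma}\label{lem:reg}
$U$ and $V$ are continuously differentiable on $O$. The measure $\pi=\partial_x\partial_yU\,dx\,dy$ on $O$ is non-negative, finite, absolutely continuous and carried by $C$. The function $W=U-u_1-u_2$ satisfies
\begin{equation}\label{eq:surv}
W(x,y)=\pi\big((x,r_1)\times(y,r_2)\big)\quad\text{on }[0,r_1)\times[0,r_2).
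\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:dual} with $H=V-ce_1$, we have $\cL U\le c-f_1-f_2$ on $O$ in the sense of distributions. Put $\kappa=(f_1(0)+f_2(0)-c)^+$. If $\bar Q\subseteq O$ and $\rho=t\wedge\rho_Q$, then \eqref{eq:dpp} for $\rho\wedge\tau^*$ gives $U(z)\le\kappa E_z\rho+E_zU(Z_\rho)$. So \eqref{eq:dual} applies to $-U-\kappa e_1$ and gives $\cL U\ge-\kappa$.

Thus $\cL U$ is locally bounded. By interior regularity for elliptic operators with smooth coefficients, $U$ has second derivatives in $L^p_{\mathrm{loc}}(O)$ for all $p<\infty$. So it agrees a.e.\ with a $C^1$ function, and by monotonicity it does so everywhere on $O$. Its second derivatives vanish a.e.\ on the level set $\{U=0\}$. Supermodularity gives $\pi\ge0$.

By Lemma \ref{lem:shape}(iii) and $u_i(r_i-)=0$, the function $W$ tends to $0$ at both right endpoints. This proves \eqref{eq:surv} on $O$. It extends to $x=0$ or $y=0$ because $U$, being non-increasing and lower semicontinuous, is continuous from the upper right. In particular $\pi(O)\le B$.
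\end{proof}

On $O$ we now define the continuous functions
\begin{equation}\label{eq:rates}
\lambda_1(x,y)=\frac{\partial_xV(x,y)}{e_1'(x)}=\bar I_1(x)+\frac{\partial_xW(x,y)}{e_1'(x)},\qquad
\lambda_2(x,y)=\frac{\partial_yV(x,y)}{e_2'(y)}=\bar I_2(y)+\frac{\partial_yW(x,y)}{e_2'(y)}.
\end{equation}
In an individual problem, $g+v(\cdot\,;\lambda)$ has derivative $\lambda e'$ on the continuation set. So $\lambda_i$ may be read as the cost rate which the $i$-th process effectively faces.

By supermodularity, $\lambda_1(x,\cdot)$ is non-decreasing. By \eqref{eq:surv}, $\partial_xW\le0$ and $\int|\partial_xW(x,y)|\,dx=W(0,y)$, which is bounded and tends to $0$ as $y\uparrow r_2$. Hence, for a.e.\ $x$,
\begin{equation}\label{eq:good}
\lambda_1(x,r_2-)=\bar I_1(x)\qquad\text{and}\qquad\int_0^y|\lambda_1(x,\eta)|\,dm_2(\eta)<\infty\ \text{ for all }y<r_2,
\end{equation}
and the last integral is locally integrable in $x$. The same statements hold for $\lambda_2$. Put
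\[
K(x,y)=c\,m_1(x)m_2(y)-m_1(x)\int_0^y\lambda_1(x,\eta)\,dm_2(\eta)-m_2(y)\int_0^x\lambda_2(\xi,y)\,dm_1(\xi).
\]
The last two terms are the flux of $V$ out of $[0,x]\times[0,y]$. So, formally, $K$ is the integral of $c-\cL V$ over this rectangle.

\begin{lemma}\label{lem:flux}
There are Borel null sets $\mathcal N_i\subseteq(0,r_i)$ outside which \eqref{eq:good} and its counterpart for $\lambda_2$ hold, and such that $K(x,y)\ge0$ whenever $x\notin\mathcal N_1$ and $y\notin\mathcal N_2$. Moreover, $K=0$ $\pi$-a.e.
\end{lemma}
\begin{proof}
Let $0\le\psi_i\in C_c^\infty(0,r_i)$, $\varphi_i(x)=\int_x^{r_i}\psi_i$ and $\varphi(x,y)=\varphi_1(x)\varphi_2(y)$. Since $e_1'=m_1s_1'$, integration by parts gives
\[
\int V(x,\eta)\,\cL_1\varphi_1(x)\,dm_1(x)=\int m_1(x)\lambda_1(x,\eta)\psi_1(x)\,dx,
\]
and likewise in the second variable. In the same way, $\int e_1\,\cL\varphi\,dm=\int\varphi\,dm$. By Fubini's theorem,
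\[
\iint K(x,y)\psi_1(x)\psi_2(y)\,dx\,dy=-\int(V-ce_1)\,\cL\varphi\,dm .
\]
By \eqref{eq:dual}, this is non-negative, so $K\ge0$ a.e.

The set $C$ is relatively open and contains $[0,x]\times[0,y]$ together with $(x,y)$. If $\psi_1\psi_2$ is supported close to a point of $C$, we can therefore choose $\bar Q\subseteq C$, and the integral vanishes. So $K=0$ a.e.\ on $C$, and hence $\pi$-a.e.

Finally, split the two integrals in $K$ at a fixed point of $O$. This gives $K(x,y)=K_0(x,y)+K_1(x)+K_2(y)$ with $K_0$ continuous and $K_1,K_2$ locally integrable. Averaging over small squares shows that $K(x,y)\ge0$ whenever $x$ and $y$ are Lebesgue points of $K_1$ and $K_2$.
\end{proof}

\subsection{Construction of the stable matching}\label{subsec:constr}
Let $\Gamma^*$ be the image of $\pi$ under the map
\begin{equation}\label{eq:surface}
(x,y)\mapsto\big((x,\lambda_1(x,y)),\,(y,\lambda_2(x,y))\big).
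\end{equation}
By \eqref{eq:rates}, we have the disintegration $\pi(dx,dy)=de_1(x)\,d_y\lambda_1(x,y)$. A continuous non-decreasing function maps its own Stieltjes measure to Lebesgue measure on its range. With \eqref{eq:good}, this shows that
\begin{equation}\label{eq:marg}
\Gamma^*_1\text{ is the restriction of }\mu_1\text{ to }\{(x,\alpha):\alpha>\lambda_1(x,0+)\},
\end{equation}
and similarly for $\Gamma_2^*$. So $\Gamma^*$ is a matching of finite mass, and $W_{\Gamma^*}=W$ by \eqref{eq:surv}.

Define the potentials by
\begin{align*}
\Phi_1(x,\alpha)&=m_1(x)\int_0^{r_2}\big(\alpha-\lambda_1(x,\eta)\big)^+dm_2(\eta),\\
\Phi_2(y,\beta)&=m_2(y)\int_0^{r_1}\big(\beta-\lambda_2(\xi,y)\big)^+dm_1(\xi)
\end{align*}
for $x\notin\mathcal N_1$, resp.\ $y\notin\mathcal N_2$, and as $+\infty$ otherwise. By \eqref{eq:good}, the integrals are finite for the agents in $D_i$. Up to a null set, $\{\Phi_1>0\}$ is the set in \eqref{eq:marg}, and likewise for $\Phi_2$. This gives (S3). For $x\notin\mathcal N_1$ and $y\notin\mathcal N_2$,
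\begin{equation}\label{eq:key}
\begin{split}
\Phi_1(x,\alpha)+\Phi_2(y,\beta)
&\ge m_1(x)\int_0^y\big(\alpha-\lambda_1(x,\eta)\big)dm_2(\eta)+m_2(y)\int_0^x\big(\beta-\lambda_2(\xi,y)\big)dm_1(\xi)\\
&=G+K(x,y)\ \ge\ G .
\end{split}
\end{equation}
This is (S1). The functions $\lambda_1(x,\cdot)$ and $\lambda_2(\cdot,y)$ are continuous and non-decreasing. So the first inequality in \eqref{eq:key} is an equality if and only if
\begin{equation}\label{eq:tight}
\alpha=\lambda_1(x,y)\quad\text{and}\quad\beta=\lambda_2(x,y).
\end{equation}
As $K=0$ $\pi$-a.e., (S2) follows. Hence $\Gamma^*$ is stable and satisfies \eqref{eq:main}.

\subsection{Uniqueness and optimality of the matching}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Existence and (ii) follow from Subsection \ref{subsec:constr} and Lemma \ref{lem:shape}(ii).

For uniqueness, let $\Gamma$ be stable with potentials $\Psi_1,\Psi_2$. The total gain may be infinite, so we compare masses instead. For $\Gamma$-a.e.\ pair we have $G\ge0$, hence $\alpha>\lambda_1^\circ$ or $\beta>\lambda_2^\circ$. So $\Gamma$ has mass at most $B$. By (S2) and (S3), all potentials are finite $\mu_i$-a.e. Put
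\[
\delta_1=\Phi_1-\Psi_1,\qquad\delta_2=\Psi_2-\Phi_2 .
\]
By (S1) and (S2),
\begin{equation}\label{eq:order}
\delta_1\le\delta_2\quad\Gamma^*\text{-a.e.},\qquad\qquad\delta_2\le\delta_1\quad\Gamma\text{-a.e.}
\end{equation}
By (S3), we have $\Gamma_1^*=\mu_1\ge\Gamma_1$ on $\{\delta_1>0\}$ and $\Gamma_1=\mu_1\ge\Gamma_1^*$ on $\{\delta_1<0\}$. For the second marginals the roles of $\Gamma$ and $\Gamma^*$ are exchanged. Therefore
\[
\int\arctan\delta_1\,d\Gamma_1\le\int\arctan\delta_1\,d\Gamma_1^*\le\int\arctan\delta_2\,d\Gamma_2^*\le\int\arctan\delta_2\,d\Gamma_2\le\int\arctan\delta_1\,d\Gamma_1 .
\]
All terms are finite, so equality holds throughout.

The first equality gives $\Gamma_1=\mu_1$ on $\{\delta_1>0\}$. On the rest of $\{\Phi_1>0\}$ we have $\Psi_1>0$. Hence $\Gamma_1=\mu_1$ on all of $\{\Phi_1>0\}$.

The last equality gives $\delta_1=\delta_2$, and so $\Phi_1+\Phi_2=G$, $\Gamma$-a.e. Hence $\Gamma$-a.e.\ pair satisfies \eqref{eq:tight}. An agent with $\alpha<\lambda_1(x,0+)$ belongs to no such pair, so $\Gamma_1=\Gamma_1^*$ by \eqref{eq:marg}. For fixed $x$ and all but countably many $\alpha$, the equation $\alpha=\lambda_1(x,y)$ has at most one solution $y$, and this determines $\beta$. So $\Gamma$ and $\Gamma^*$ are carried by the graph of the same map and have the same first marginal. Thus $\Gamma=\Gamma^*$, which proves (i).

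For any matching $\Gamma$, (S1)--(S3) for $\Gamma^*$ give
\begin{equation}\label{eq:weak}
\int G^+d\Gamma\le\sum_{i=1}^2\int\Phi_i\,d\Gamma_i\le\sum_{i=1}^2\int\Phi_i\,d\mu_i=\int G\,d\Gamma^* .
\end{equation}
If the right-hand side is finite and equals $\int G\,d\Gamma$, then $\Gamma$ satisfies (S2) and (S3) with the potentials $\Phi_i$. So $\Gamma=\Gamma^*$, which proves (iii).

For (iv), put $p=m_1(x)(1,\alpha-c)$ and $q=m_2(y)(\beta,1)$, so that $G=\langle p,q\rangle$. Let
\[
\phi(p)=\sup_{(y,\beta)\in D_2}\big(\langle p,q\rangle-\Phi_2(y,\beta)\big).
\]
By (S1) and (S2), the supremum is attained at the partner for $\Gamma^*$-a.e.\ pair, so $q$ is a subgradient of $\phi$ at $p$. The distribution of $p$ is absolutely continuous, and a convex function is differentiable at a.e.\ point where it is finite. Hence $q=\nabla\phi(p)$ $\Gamma^*$-a.e.
\end{proof}

\subsection{Some consequences}
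We keep the assumptions of Theorem \ref{thm:main}. First, the optimal rule can be read directly from the matching: one continues as long as the two current states are states of partners.

\begin{proposition}\label{prop:support}
If $\Gamma^*\ne0$, then the measure $\pi$ of the matched states has a density which is strictly positive on $C\cap O$ and zero elsewhere.
\end{proposition}
\begin{proof}
On $C\cap O$ we have $\cL V=c$, so $V$ is smooth there. The function $\partial_{s_1}\partial_{s_2}V\ge0$ is annihilated by the elliptic operator $\partial_{s_1}\partial_{m_1}+\partial_{s_2}\partial_{m_2}$, and $C\cap O$ is connected. By the strong maximum principle, this function is strictly positive or identically zero. In the second case $\pi=0$ by Lemma \ref{lem:reg}.
\end{proof}

Next, every almost optimal matching approximates the value function, together with its gradient.

\begin{proposition}\label{prop:gap}
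Assume $\int G\,d\Gamma^*<\infty$. For a matching $\Gamma$ of finite mass let $R=u_1+u_2+W_\Gamma-U$. Then
\[
\frac14\int\Big(\sigma_1^2(\partial_xR)^2+\sigma_2^2(\partial_yR)^2\Big)dm\ \le\ \int G\,d\Gamma^*-\int G\,d\Gamma .
\]
\end{proposition}
\begin{proof}
Let $\chi(x,\alpha,\eta)\in[0,1]$ be the fraction of the agents $(x,\alpha)$ who, under $\Gamma$, have a partner with state above $\eta$. Put $\zeta=1_{\{\alpha>\lambda_1(x,\eta)\}}-\chi$ for $\alpha<\bar I_1(x)$. By \eqref{eq:rates}, $\int\zeta\,d\alpha=\partial_xR(x,\eta)/e_1'(x)$.

Bound $G$ by the middle term of \eqref{eq:key}, integrate against $\Gamma$, and subtract from the last equality in \eqref{eq:weak}. This shows that $\int G\,d\Gamma^*-\int G\,d\Gamma$ is at least
\[
\iint m_1(x)\Big(\int\zeta\cdot\big(\alpha-\lambda_1(x,\eta)\big)\,d\alpha\Big)de_1(x)\,dm_2(\eta)
\]
plus the corresponding term for the second population. The function $\zeta$ has the sign of $\alpha-\lambda_1$, and $|\zeta|\le1$. So the inner integral is at least
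\[
\frac12\Big(\int\zeta^+d\alpha\Big)^2+\frac12\Big(\int\zeta^-d\alpha\Big)^2\ge\frac12\Big(\int\zeta\,d\alpha\Big)^2 .
\]
It remains to note that $m_1/e_1'=1/s_1'=\sigma_1^2m_1'/2$.
\end{proof}

Finally, adding agents on one side of a market cannot leave more agents single on the other side. This compares sum problems with different dynamics.

\begin{proposition}\label{prop:comp}
Replace $Z^1$ by a diffusion $\tilde Z^1$ with $\tilde m_1=m_1$ and $\tilde s_1'\ge s_1'$, keeping $k_1$ and $f_1$, and assume that \eqref{A1} and \eqref{A2} still hold. Then $\tilde U(0,y)\ge U(0,y)$ for all $y$. In particular, if $k_1=k_2=0$ and $\tilde Z^1_t=Z^1_{t/\theta}$ with $\theta\ge1$, then
\[
\tilde U(0,y)\ge U(0,y)\qquad\text{and}\qquad\tilde U(x,0)\le\theta\,U(x,0).
\]
\end{proposition}
\begin{proof}
The sets $D_i$, the gain and $\mu_2$ are unchanged, while $\tilde\mu_1\ge\mu_1$ and $\tilde u_1\ge u_1$. Let $\Gamma$ be the new stable matching, with potentials $\Psi_i$. Then \eqref{eq:order} still holds. For $F_i=\{\delta_i<0\}$, it gives together with (S3)
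\[
\mu_2(F_2)=\Gamma_2^*(F_2)\le\Gamma_1^*(F_1)\le\tilde\mu_1(F_1)=\Gamma_1(F_1)\le\Gamma_2(F_2)<\infty .
\]
So $\Gamma_2=\mu_2$ on $F_2$. On the rest of $\{\Phi_2>0\}$ we have $\Psi_2>0$. Hence $\Gamma_2=\mu_2$ on the set $\{\Phi_2>0\}$, which carries $\Gamma_2^*$. Thus $\Gamma_2\ge\Gamma_2^*$, and the first claim follows from \eqref{eq:main}.

Slowing down by the factor $\theta$ corresponds to $\tilde s_1=\theta s_1$. Slowing down the second process as well gives the value $\theta U$. So the last inequality is the first claim with the roles exchanged.
\end{proof}

Thus, when one process is slowed down, the optimal boundary tilts: it moves weakly inwards on the axis of that process and weakly outwards on the other axis.

\section{Examples}\label{sec:ex}
\subsection{The two-dimensional house-selling problem}
With recall and i.i.d.\ offers, the sum problem is a monotone case problem, see \cite{BF} and \cite{CI}. Let the offers instead be independent Brownian motions with drifts $a_i$ and volatilities $\sigma_i>0$. Both assets are sold at the same time, each for its best offer so far, and observation costs $c$ per unit of time.

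The gap $Z^i$ between the best and the current offer is a reflected Brownian motion with drift $-a_i$. With $s_i'(0)=1$, the increase of the best offer is $\ell^i$. So $k_i=1$ and $f_i=0$, and with $\vartheta_i=2a_i/\sigma_i^2$ we find
\[
m_i(x)=\frac{1-\exp(-\vartheta_ix)}{a_i},\qquad e_i'(x)=\frac{\exp(\vartheta_ix)-1}{a_i},\qquad I_i=\frac1{m_i}.
\]
For $a_i=0$, the first two expressions are read as $2x/\sigma_i^2$. Condition \eqref{A3} becomes $c>a_1^++a_2^+$. Under this condition, Theorem \ref{thm:main} gives
\[
U(x,y)=v_1(x;c)+v_2(y;c)+W_{\Gamma^*}(x,y),
\]
where the populations have the densities $e_i'(x)$ on $\{\lambda<\min\{c,1/m_i(x)\}\}$. The first two terms belong to two separate sellers who each pay the full cost. So the matched mass is exactly the advantage of selling jointly.

\subsection{The two-dimensional sequential testing problem}
We observe two independent Brownian motions with unit variance, the $i$-th having unknown drift $0$ or $\omega_i\ne0$, with independent priors. At a common time both drifts have to be named. A wrong decision about the $i$-th drift costs $k_i>0$, for either kind of error, and observation costs $c>0$ per unit of time. Structural results for problems of this kind are given in \cite{EW}.

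The posterior probabilities are martingales $\Pi^i$ with volatilities $|\omega_i|\Pi^i(1-\Pi^i)$. With $Z^i=|\Pi^i-\frac12|$, the terminal loss for the $i$-th drift is $k_i(\frac12-Z^i)$. Here $r_i=\frac12$, $s_i(x)=x$, $f_i=0$, and
\[
m_i(x)=e_i'(x)=\frac{2}{\omega_i^2}\int_0^x\frac{du}{(\frac14-u^2)^2},\qquad I_i=\frac{k_i}{m_i}.
\]
Since $I_i(r_i-)=0$, condition \eqref{A3} always holds. So for all parameters the minimal risk is
\[
k_1\big(\tfrac12-x\big)+k_2\big(\tfrac12-y\big)-v_1(x;c)-v_2(y;c)-W_{\Gamma^*}(x,y).
\]

\subsection{The two-dimensional Wiener disorder problem}
\cite{CI} solve the sum version of the Poisson disorder problem for those parameters which make the posterior probabilities increasing. With Brownian observations this never happens.

Let the $i$-th of two independent Brownian motions with unit variance acquire the drift $\omega_i\ne0$ at an unobservable time $\theta_i$. These times are independent, and on $\{\theta_i>0\}$ the time $\theta_i$ is exponentially distributed with rate $q_i>0$. For delay costs $d_i>0$ we minimize
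\[
\sum_{i=1}^2\Big(P(\tau<\theta_i)+d_i\,E(\tau-\theta_i)^+\Big).
\]
The posterior probability $Z^i$ of $\{\theta_i\le t\}$ is a diffusion on $[0,1)$ with
\[
b_i(x)=q_i(1-x),\qquad\sigma_i(x)=|\omega_i|\,x(1-x),
\]
see \cite{PS}, Section 22. The point $0$ is an entrance boundary and $1$ is natural. For initial probabilities $x,y$, the minimal risk is $2-x-y-U(x,y)$, where
\[
c=0,\qquad k_i=0,\qquad f_i(x)=q_i-(q_i+d_i)x .
\]
With $\Lambda_i=2q_i/\omega_i^2$ we have
\begin{gather*}
m_i(x)=\frac{2}{\omega_i^2}\int_0^x\frac{u^{\Lambda_i-2}}{(1-u)^{\Lambda_i+2}}\exp\Big(-\frac{\Lambda_i}{u}\Big)du,\\
e_i'(x)=m_i(x)\Big(\frac{1-x}{x}\Big)^{\Lambda_i}\exp\Big(\frac{\Lambda_i}{x}\Big),\qquad
I_i(x)=\frac{1+d_i/q_i}{e_i'(x)}-d_i .
\end{gather*}
The last formula follows from $f_i=(1+d_i/q_i)b_i-d_i$ and $\int_0^xb_i\,dm_i=1/s_i'(x)$. The index decreases from $q_i$ to $-d_i$, so \eqref{A3} always holds. For all parameters the minimal risk is therefore
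\[
2-x-y-v_1(x;d_2)-v_2(y;d_1)-W_{\Gamma^*}(x,y),
\]
and it is optimal to raise the alarm as soon as the last three terms vanish at the current posterior probabilities.

If $q_1<d_2$ and $q_2<d_1$, the two one-dimensional terms are zero. Moreover, the pairs with $G\ge0$ then have bounded rates and states bounded away from $1$. So the total gain is finite, $\Gamma^*$ is the unique solution of a linear program with the explicit data above, and Proposition \ref{prop:gap} applies.

\subsection{Squared Bessel processes}
We end with a case in which the matching can be written down. Let $\cL_i=\gamma_ix\frac{d^2}{dx^2}+\nu_i\gamma_i\frac{d}{dx}$ on $[0,\infty)$ with $\gamma_i,\nu_i>0$, and consider
\[
U(x,y)=\sup_\tau E_{x,y}\int_0^\tau(1-Z^1_t-Z^2_t)\,dt .
\]
Here $c=-1$, $k_i=0$ and $f_i(x)=-x$. Hence $u_i=0$ and
\[
m_i(x)=\frac{x^{\nu_i}}{\nu_i\gamma_i},\qquad e_i'(x)=\frac1{\nu_i\gamma_i},\qquad I_i(x)=-\frac{\nu_i}{\nu_i+1}\,x .
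\]
For $D>0$ define $t_i>1$ by $t_i(t_i-1)=\gamma_i/D$. There is exactly one $D$ with $\nu_1(t_1-1)+\nu_2(t_2-1)=1$. For this $D$,
\[
U(x,y)=\frac1{2D}\Big(\Big(1-\frac x{t_1}-\frac y{t_2}\Big)^+\Big)^2 .
\]
Indeed, the right-hand side is bounded, non-negative and $C^1$, with bounded second derivatives. Applying $\cL$ gives $x+y-1$ on the triangle where it is positive, and $0\le x+y-1$ outside. The triangle is left in finite mean time, so It\^o's formula proves the claim. This ansatz is the radial form of the known ellipsoidal solutions for Brownian motion, see e.g.\ \cite{AMS}.

By \eqref{eq:surface}, the matched states are spread uniformly over the triangle, with density $1/(Dt_1t_2)$, and the rates of the partners are
\[
\alpha=I_1(x)-\nu_1(t_1-1)\Big(1-\frac x{t_1}-\frac y{t_2}\Big),\qquad
\beta=I_2(y)-\nu_2(t_2-1)\Big(1-\frac x{t_1}-\frac y{t_2}\Big).
\]
The intercepts satisfy $1<t_i<1+1/\nu_i$. So the optimal boundary lies strictly between that of the myopic rule and the line joining the two individual thresholds.

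\end{document}
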